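# Federated Policy Elimination: Minimax Regret with Heterogeneous Agents

Claude

*Autonomous unpublished manuscript*

## Abstract

We study $M$ agents that learn one shared policy in different tabular MDPs with $S$ states, $A$ actions and horizon $H$. The regret bound of Fed-UCBVI (Labbi et al., 2024) contains a heterogeneity term that is linear in the number of episodes $T$. We remove this term when initial states are fixed or random. Our algorithm, Fed-Elim, has regret $\widetilde O(\sqrt{H^3SAT\,D/M}+H^3S^2A)$, where $D$ is an explicit function of the heterogeneity. It equals $1$ for identical agents and is always $O(SH)$, so linear speed-up survives arbitrary heterogeneity. Fed-Elim does not know the heterogeneity and communicates $O(H\log T)$ times. For $M\ge S\ge H\gtrsim\log S$ and large $T$, we prove a lower bound that matches the leading term in every parameter, up to logarithms. The guarantee is statistical: the server's computation is exponential.

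## 1 INTRODUCTION

**Table 1.** Federated regret, without logarithmic factors. Here $\varepsilon_p$ and $\varepsilon_r$ measure the heterogeneity of transitions and rewards, and $D$ is defined in (2).

| Result | Heterogeneity | Regret | Communication rounds |
|---|---|---|---|
| Zheng et al. (2024), leading term | no | $\sqrt{H^3SAT/M}$ | $\widetilde O(MSAH^2)$ |
| Labbi et al. (2024) | yes | $\sqrt{H^3SAT/M}+H^3S^2A+TH(H\varepsilon_p+\varepsilon_r)$ | $\widetilde O(MSAH)$ |
| **Theorem 4.1** | yes | $\sqrt{H^3SAT\,D/M}+H^3S^2A$ | $O(H\log T)$ |
| **Theorem 5.1** (lower bound, $S\ge H$) | yes | $\sqrt{H^3SAT\,D/M}$ | unlimited |

In federated reinforcement learning, a server coordinates agents that act in separate environments. The hope is that $M$ agents learn as fast as one agent with $M$ times more data. When the environments differ, the natural benchmark is the shared policy with the best average value.

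Labbi et al. (2024) bounded the regret against this benchmark. Their algorithm pools the agents' samples and in effect solves a single MDP. The average value over several MDPs is generally not the value in any one MDP on the same states, and their bound pays $TH(H\varepsilon_p+\varepsilon_r)$ for the mismatch. They explain this term by an example in which the value of one policy differs by $\Omega(\varepsilon_pH^2)$ between two agents. That example does not bound the regret from below, because the benchmark policy is shared as well.

This paper determines the actual cost of heterogeneity. Our contributions are the following.

- We give an algorithm with $\sqrt{T/M}$ regret at every level of heterogeneity. Under our assumptions, its bound is never worse than that of Fed-UCBVI, up to logarithms.
- It uses $O(H\log T)$ communication rounds, whatever $M$, $S$, $A$ and the heterogeneity are.
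- We prove a lower bound that matches its leading term when $S\ge H$, including the dependence on $H$, $\varepsilon_p$ and $\varepsilon_r$.
- We show that some restriction on initial states is necessary. If an adversary chooses them after seeing the policy, the linear term cannot be removed.

Section 2 discusses earlier work and Section 3 fixes the setting. Section 4 presents the algorithm and its guarantees, and Section 5 the lower bounds. Complete proofs are in the supplementary materials.

## 2 RELATED WORK

**Reinforcement Learning.** For one agent, the minimax regret is $\widetilde\Theta(\sqrt{H^3SAT})$ (Azar et al., 2017; Domingues et al., 2021). Qiao et al. (2022) and Zhang et al. (2022) combine policy elimination with truncated models to learn in few batches. Li et al. (2023) explore by maximizing a sum of logarithms of estimated occupancies. We use both ideas.

Our analysis also uses Maurey's sampling argument (Pisier, 1981). Our lower bound combines the waiting state and tree of Domingues et al. (2021) with the moment-matching method of Lepski et al. (1999).

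**Federated Reinforcement Learning.** Zheng et al. (2024) and Zhang et al. (2025) obtain near-optimal regret for identical agents. Jin et al. (2022) study the average-value objective in heterogeneous environments, without exploration. The closest work is Labbi et al. (2024), whose protocol, regret and heterogeneity model we adopt. Liang et al. (2026) treat approximately linear MDPs against each agent's own optimum, again with a term linear in $T$. For bandits, Shi and Shen (2021) eliminate arms using equally weighted local estimates, as we do for policies.

**Latent MDPs.** Optimizing one policy over several known MDPs is NP-hard (Steimle et al., 2021). When the identity of the MDP is revealed after each episode, sublinear regret is known (Kwon et al., 2021; Zhou et al., 2023). Those bounds scale as $\sqrt{MK}$ over $K$ trajectories. Taking $K=MT$ and dividing by $M$ leaves no speed-up. The lower bound of Zhou et al. concerns history-dependent policies, so it does not apply here.

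## 3 SETTING

### 3.1 Federated Reinforcement Learning

**Policy and Value Functions.** Let $\mathcal X=[H]\times\mathcal S\times\mathcal A$, and let $\mathcal X_h$ be the set of triples with step $h$. At $x\in\mathcal X$, agent $i$ receives a deterministic reward $r^i(x)\in[0,1]$ and draws its next state from $P^i_x$. Both are unknown.

Let $\Pi$ be the set of deterministic Markov policies. For agent $i$ and $\pi\in\Pi$, let $V^{i,\pi}_h$ be the value function and $d^{i,\pi}(x)$ the probability of visiting $x$. Occupancies extend linearly to distributions $\rho$ over $\Pi$.

**Learning Protocol.** In episode $t$, all agents run the same $\pi_t\in\Pi$ and generate independent trajectories. The policy depends only on previously exchanged information and shared randomness.

**Federated Regret.** The regret is

$$
\mathfrak R(T)=\max_{\pi\in\Pi}\frac1M\sum_{i=1}^M\sum_{t=1}^T\Big(V_1^{i,\pi}(s^i_{t,1})-V_1^{i,\pi_t}(s^i_{t,1})\Big).\tag{1}
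$$

**Communication Complexity.** We write $\mathfrak C(T)$ for the number of episodes at which the server and the agents communicate.

### 3.2 Environmental Heterogeneity

Let $\varepsilon_p,\varepsilon_r\in[0,1]$. The first two assumptions are those of Labbi et al. (2024).

**A-1.** There are kernels $P^c$ and $P^{\mathrm{ind},i}$ with $P^i=(1-\varepsilon_p)P^c+\varepsilon_pP^{\mathrm{ind},i}$ for all $i$.

**A-2.** For all $i,j$, $\|r^i-r^j\|_\infty\le\varepsilon_r$.

Labbi et al. leave the initial states unspecified. We treat them like any other transition.

**A-3.** The state $s^i_{t,1}$ has law $(1-\varepsilon_p)\mu^c+\varepsilon_p\mu^{\mathrm{ind},i}$, independently of the past, of $\pi_t$ and of the other agents.

A fixed initial state satisfies A-3. Taking $\varepsilon_p=\varepsilon_r=1$ allows arbitrary MDPs and arbitrary initial laws. Our bounds depend on

$$
\kappa=\min(1,H\varepsilon_p),\qquad \eta=\kappa+\varepsilon_r,\qquad D=1+S(\kappa+\eta^2)+SH\kappa\eta^2.\tag{2}
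$$

## 4 FED-ELIM ALGORITHM

We describe the algorithm for a fixed initial state $s_1$. Under A-3, prepend a step with zero reward whose transition draws the initial state.

Given $\delta\in(0,1)$, set $\iota=2\log(8MSAHT/\delta)$, $\nu=64SH\iota$ and $\Pi_1=\Pi$. Phase $k=1,2,\dots$ uses only its own data and the parameters

$$
m=2^k,\qquad n=2Hm,\qquad \omega=\frac{256HSA\iota}{n},\qquad \vartheta=H\sqrt{\frac{2\iota\omega}{M}}+50SH^2\iota\omega .
$$

A phase has three stages and lasts $3n$ episodes. The algorithm stops after episode $T$.

**Exploration.** Set $N^i_1\equiv0$. In round $j=1,\dots,2H$, let $n^i_j(x)$ and $n^i_j(x,s')$ be the visit and transition counts of agent $i$ in the earlier rounds. The server forms the sub-stochastic kernels

$$
\widetilde P^i_{j,x}(s')=\frac{(n^i_j(x,s')-2H\iota)_+}{\max(1,n^i_j(x))},
$$

with occupancies $\tilde d^{\,i,\pi}_j$. Among distributions on $\Pi_k$, it selects

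$$
\rho_j\in\arg\max_{\rho}\ \frac1M\sum_{i,x}\log\big(\nu+N^i_j(x)+m\,\tilde d_j^{\,i,\rho}(x)\big)\tag{3}
$$

and sets $N^i_{j+1}=N^i_j+m\,\tilde d_j^{\,i,\rho_j}$. The agents play $m$ episodes, each with a fresh common draw $\pi_t\sim\rho_j$.

**Evaluation.** Write $N^i=N^i_{2H+1}$. Define the quota $q^i(x)=\lceil N^i(x)/8\rceil$ if $N^i(x)\ge\nu$, and $q^i(x)=0$ otherwise.

The agents play $n$ episodes with policies drawn from $\frac1{2H}\sum_j\rho_j$. Agent $i$ reports the reward $\hat r^i(x)$ and the empirical law $\widehat P^i_x$ of its first $q^i(x)$ transitions from $x$. If the quota is zero or is not met, both are set to zero. The server computes the values $\widehat V^{i,\pi}$ in each agent's estimated model and sets

$$
\widehat J(\pi)=\frac1M\sum_i\widehat V_1^{i,\pi}(s_1).
$$

This round is run twice, giving $\widehat J_1$ and $\widehat J_2$.

**Elimination.** The server picks $\hat\pi\in\arg\max_{\Pi_k}\widehat J_1$ and keeps

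$$
\Pi_{k+1}=\{\pi\in\Pi_k:\widehat J_2(\pi)\ge\widehat J_2(\hat\pi)-2\vartheta\}.
$$

The optimal policy survives as soon as $\widehat J_2$ is accurate at two policies fixed in advance. This is why $\vartheta$ need not depend on the heterogeneity.

**Communication Complexity.**

**Lemma 4.1.** *Fed-Elim satisfies $\mathfrak C(T)\le(2H+2)\log_2(T+2)$.*

*Proof.* Each phase has $2H+2$ rounds, and phase $k$ starts only if $6H(2^k-2)<T$. ∎

In each round an agent uploads $O(S^2AH)$ numbers. Unlike in Fed-UCBVI, these include transition counts. The broadcast can also be larger: by Carathéodory's theorem, $\rho_j$ can be chosen with at most $MHSA+1$ atoms.

**Computational Complexity.** The agents only sample policies and count transitions. The server optimizes over subsets of $\Pi$, which takes time exponential in $SH$. As recalled in Section 2, even the planning problem is NP-hard.

**Regret Bound.**

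**Theorem 4.1.** *Assume A-1, A-2 and A-3. There is an absolute constant $C$ such that, with probability at least $1-\delta$, Fed-Elim satisfies*

$$
\mathfrak R(T)\le C\iota^2\sqrt{\frac{H^3SAT}{M}\Big(1+S(\kappa+\eta^2)+SH\kappa\eta^2\Big)}+C\iota^3H^3S^2A .
$$

Since $D-1\le5SH\eta$, we have

$$
\sqrt{H^3SAT(D-1)/M}\le\sqrt{5\cdot TH\eta\cdot H^3S^2A/M}\le 2TH(H\varepsilon_p+\varepsilon_r)+H^3S^2A .
$$

Under A-3, Theorem 4.1 therefore implies the bound of Labbi et al. for all parameter values, up to logarithms. For arbitrary environments, it gives $\widetilde O(\sqrt{H^4S^2AT/M}+H^3S^2A)$.

***Sketch of the proof.*** The complete argument is in Appendix C.

**Step 1: Coverage.** The $2H$ exploration rounds cover every policy in $\Pi_k$, on average over the agents.

**Step 2: Linearization.** Up to $\widetilde O(H^3S^2A/n)$, the error of $\widehat J(\pi)$ is a sum of centered terms that are independent across agents. This gives the factor $1/M$ with no bias from heterogeneity.

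**Step 3: Uniform control.** A union bound over $\Pi$ would cost a factor $SH$ under the square root. We pay it only on trajectories that have used an individual transition, which have mass at most $\kappa$. Even there, we pay it only on the deviation of the value function from a fixed reference, which is $\widetilde O(\eta H)$ for near-optimal policies. Every other part of the error is an average of terms described by $\widetilde O(S)$ bits or fewer.

## 5 LOWER BOUNDS

Let $\Lambda=\log(SAH)$ and $\underline D=1+S(\kappa+\eta^2)+S\min(S,H)\kappa\eta^2$.

**Theorem 5.1.** *There are absolute constants $c,C>0$ with the following property. Let $\varepsilon_p\in(0,1]$, $\varepsilon_r\in[0,1]$, $A\ge2$, $M\ge S\ge C$, $H\ge C\log S$ and $T\ge CSAH^2\Lambda\varepsilon_p^{-3}$. For every algorithm, even with unlimited communication, some instance with a fixed initial state satisfies A-1, A-2 and*

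$$
\mathbb E\,\mathfrak R(T)\ge c\,\Lambda^{-4}\sqrt{H^3SAT\,\underline D/M}.
$$

When $S\ge H$ we have $\underline D=D$, so the leading term of Theorem 4.1 is minimax optimal up to logarithms. For example, with $\varepsilon_r=0$ there are four regimes.

| Range of $\varepsilon_p$ | up to $1/(SH)$ | $1/(SH)$ to $H^{-3/2}$ | $H^{-3/2}$ to $1/H$ | above $1/H$ |
|---|---|---|---|---|
| Order of $D$ | $1$ | $SH\varepsilon_p$ | $SH^4\varepsilon_p^3$ | $SH$ |

Assumption A-3 cannot simply be dropped.

**Proposition 5.1.** *Let $M=2$, $S\ge5$, $A\ge2$ and $H\ge10$. If initial states may be chosen after seeing $\pi_t$, some instance satisfying A-1 and A-2 forces $\mathfrak R(T)\ge cTH\eta$ on every algorithm, where $c>0$ is absolute.*

Both results are proved in Appendix D.

## 6 CONCLUSION

With fixed or random initial states, heterogeneity multiplies the $\sqrt{T/M}$ regret by a bounded factor and creates no linear term. We identified this factor up to logarithms for $S\ge H$, many agents and large $T$. For $S<H$, our bounds differ by at most a further $\sqrt{H/S}$. We do not claim that the additive term $H^3S^2A$ is optimal. Finding structural conditions under which the server can run in polynomial time is a natural next step.

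## REFERENCES

- Azar, Osband and Munos (2017). Minimax regret bounds for reinforcement learning. *ICML*.
- Dann, Lattimore and Brunskill (2017). Unifying PAC and regret: uniform PAC bounds for episodic reinforcement learning. *NeurIPS*.
- Domingues, Ménard, Kaufmann and Valko (2021). Episodic reinforcement learning in finite MDPs: minimax lower bounds revisited. *ALT*.
- Jin, Peng, Yang, Wang and Zhang (2022). Federated reinforcement learning with environment heterogeneity. arXiv:2204.02634.
- Kwon, Efroni, Caramanis and Mannor (2021). RL for latent MDPs: regret guarantees and a lower bound. arXiv:2102.04939.
- Labbi, Tiapkin, Mancini, Mangold and Moulines (2024). Federated UCBVI: communication-efficient federated regret minimization with heterogeneous agents. arXiv:2410.22908.
- Lepski, Nemirovski and Spokoiny (1999). On estimation of the $L_r$ norm of a regression function. *Probability Theory and Related Fields*.
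- Li, Yan, Chen and Fan (2023). Minimax-optimal reward-agnostic exploration in reinforcement learning. arXiv:2304.07278.
- Liang, Zhang and Xue (2026). Provably efficient federated reinforcement learning with linear function approximation and logarithmic communication cost. arXiv:2609.00193.
- Pisier (1981). Remarques sur un résultat non publié de B. Maurey. *Séminaire d'Analyse Fonctionnelle*.
- Qiao, Yin, Min and Wang (2022). Sample-efficient reinforcement learning with loglog(T) switching cost. *ICML*.
- Shi and Shen (2021). Federated multi-armed bandits. *AAAI*.
- Steimle, Kaufman and Denton (2021). Multi-model Markov decision processes. *IISE Transactions*.
- Zhang, Jiang, Zhou and Ji (2022). Near-optimal regret bounds for multi-batch reinforcement learning. arXiv:2210.08238.
- Zhang, Zheng and Xue (2025). Regret-optimal Q-learning with low cost for single-agent and federated reinforcement learning. arXiv:2506.04626.
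- Zheng, Zhang and Xue (2024). Federated Q-learning with reference-advantage decomposition: almost optimal regret and logarithmic communication cost. arXiv:2405.18795.
- Zhou, Wang and Du (2023). Horizon-free and variance-dependent reinforcement learning for latent Markov decision processes. arXiv:2210.11604.

---

# Supplementary Materials

## A NOTATION

The symbols $\lesssim$ and $\gtrsim$ hide absolute constants. The initial state $s_1$ is fixed until the last paragraph of Appendix C. Let

$$
J(\pi)=\frac1M\sum_iV_1^{i,\pi}(s_1),
$$

fix a maximizer $\pi^\star$, and write $J^\star=J(\pi^\star)$. When a triple $x$ and a step $h$ appear together, $x\in\mathcal X_h$. Trajectories include the state $s_{H+1}$, where all value functions vanish.

The *common MDP* has kernel $P^c$ and reward $r^c=\frac1M\sum_ir^i$. Its value functions are $V^{c,\pi}$, and its optimal value function is $V^\star$.

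In a given phase, define

$$
\beta^i(x)=\min\Big(1,\frac{\nu}{N^i(x)}\Big),\qquad \Gamma^i(\pi)=\mathbb E^{i,\pi}\min\Big(1,\sum_{h}\beta^i(x_h)\Big).
$$

Call $x$ *good* for agent $i$ if $N^i(x)\ge H\nu$. Set $w^i(x)=1/q^i(x)$ for good $x$, and $w^i(x)=0$ otherwise. Let $\bar w=\frac1M\sum_iw^i$.

## B CONCENTRATION EVENTS

Fix a completed phase, so that $n\le T$. For each $(i,x)$, draw three independent stacks of i.i.d. samples from $P^i_x$: one for exploration and one for each evaluation round. Successive visits read successive entries.

In the analysis, $\widehat P^i_x$ is the empirical law of the first $q^i(x)$ entries of an evaluation stack. It agrees with the algorithm's estimate whenever the quota is met. Given the exploration stage, the errors $\xi^i_x=\widehat P^i_x-P^i_x$ are independent.

An *array* $g$ is a family of functions $g^i_x:\mathcal S\to\mathbb R$. Define

$$
Z(g)=\frac1M\sum_i\sum_{x\text{ good}}\xi^i_xg^i_x,\qquad 
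v(g)=\frac1{M^2}\sum_{i,x}w^i(x)\operatorname{Var}_{P^i_x}(g^i_x),\qquad 
b(g)=\frac1M\sum_{i,x}w^i(x)\|g^i_x\|_\infty .
$$

The map $Z$ is linear, and adding a constant to any $g^i_x$ does not change it. For fixed $g$, $Z(g)$ is a sum of independent centered variables bounded by $2b(g)$, with total variance $v(g)$. Bernstein's inequality gives, with probability at least $1-2e^{-u}$,

$$
|Z(g)|\le\sqrt{2u\,v(g)}+2u\,b(g).\tag{4}
$$

Let $g^\pi$ denote the array $d^{i,\pi}(x)V^{i,\pi}_{h+1}$.

The *grid* is the set of multiples of $1/(SH)$ in $[-2H,2H]$. Our alphabet is the union of $\mathcal X$ and the grid, and has at most $6SAH^2\le e^\iota/2$ symbols. A *code* maps a set of nonempty words to arrays. Lemma C.4 uses at most five codes, which depend only on the environments.

Consider the following events.

- **(E1)** For every stack, every $l\le T$ and every $s'$, the frequency of $s'$ in the first $l$ entries is within $\sqrt{2P^i_x(s')\iota/l}+\iota/l$ of $P^i_x(s')$.
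- **(E2)** For all $i,x,j$, we have $n^i_j(x)\ge\frac m2\sum_{j'<j}d^{i,\rho_{j'}}(x)-\iota$. In each evaluation round, agent $i$ visits $x$ at least $\frac m2\sum_{j\le2H}d^{i,\rho_j}(x)-\iota$ times.
- **(E3)** In both evaluation rounds, the array of every word of length $\ell$ in each code satisfies (4) with $u=2\ell\iota$.
- **(E4)** In the second evaluation round, $g^{\pi^\star}$ and $g^{\hat\pi}$ satisfy (4) with $u=\iota$.

**Lemma B.1.** *With probability at least $1-\delta/2$, these events hold in every completed phase.*

*Proof.* By Bernstein's inequality, (E1) fails with probability at most $6MS^2AHTe^{-\iota}$.

For indicators $I_t$ with conditional means $p_t$, the process $\exp\sum_t(p_t/2-I_t)$ is a supermartingale, as in Dann et al. (2017). By the maximal inequality, (E2) fails with probability at most $3MSAHe^{-\iota}$.

For one code and one round, (E3) fails with probability at most $\sum_{\ell\ge1}(e^\iota/2)^\ell\,2e^{-2\ell\iota}\le2e^{-\iota}$. Since $\hat\pi$ is chosen before the second round, (E4) fails with probability at most $4e^{-\iota}$.

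Summing over at most $T/12$ completed phases proves the claim. ∎

We work on these events from now on. Suppose $g$ is the array of a *random* word of length $\ell\le5SH$. By (E3), linearity and Cauchy–Schwarz,

$$
|Z(\mathbb Eg)|\le2\sqrt{\iota\,\mathbb E\ell\;\mathbb Ev(g)}+20SH\iota\,\mathbb Eb(g).\tag{5}
$$

The expectations are over the word alone. Inequality (5) holds simultaneously for all laws of the word, so that law may depend on the policy.

## C REGRET ANALYSIS

### C.1 Coverage

**Lemma C.1.** *All quotas are met, and every $\pi\in\Pi_k$ satisfies*

$$
\frac1M\sum_i\Gamma^i(\pi)\le\frac{\nu\omega}8,\qquad \frac1M\sum_{i,x}d^{i,\pi}(x)w^i(x)\le\omega.\tag{6}
$$

*Proof.* **Comparison of kernels.** Fix an agent and drop its index. By (E1), an empirical frequency based on $l$ samples is within $p/(2H)+2H\iota/l$ of its mean $p$. Hence

$$
\Big(1-\frac1{2H}\Big)\Big(P_x(s')-\frac{8H\iota}{n_j(x)}\Big)_+\le\widetilde P_{j,x}(s')\le\Big(1+\frac1{2H}\Big)P_x(s'),
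$$

where the left side is zero if $n_j(x)=0$. The upper bound gives $\tilde d_j\le2d$. By (E2), $n_j(x)\ge N_j(x)/4-\iota$, which is at least $N_j(x)/8$ when $N_j(x)\ge\nu$. The same computation shows that the quotas are met.

Put $\beta_j=\min(1,\nu/N_j)$ and

$$
Q_{j,x}(s')=(1-\beta_j(x))\big(P_x(s')-\beta_j(x)/S\big)_+ .
$$

These kernels are nondecreasing in $j$ and satisfy $(1-\frac1{2H})Q_j\le\widetilde P_j$. Occupancies under $Q_j$ are therefore at most $2\tilde d_j$. Moreover,

$$
1-\sum_{s'}Q_{j,x}(s')\le2\beta_j(x)\le\frac{4\nu}{\nu+N_j(x)} .
$$

**Counting stalls.** Draw a trajectory of $\pi$ under $P$, and independent uniform variables $U_1,\dots,U_H$ on $[0,1]$. Say that step $h$ *passes test $j$* if $U_h\le Q_{j,x_h}(s_{h+1})/P_{x_h}(s_{h+1})$. Let $F_j$ be the first step that fails test $j$, with $F_j=H+1$ if there is none. The sequence $F_j$ is nondecreasing.

Call $j$ a *stall* if $F_{j+1}=F_j\le H$. This means that some step fails test $j+1$ while all earlier steps pass test $j$. Thus

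$$
\mathbb P(j\text{ is a stall})\le8\nu\sum_x\frac{\tilde d^{\,\pi}_j(x)}{\nu+N_{j+1}(x)} .
$$

If $F_{2H+1}\le H$, at least $H$ of the indices $j\le 2H$ are stalls. Since $Q_{2H+1}\le(1-\beta)P$, we also have

$$
\mathbb P(F_{2H+1}\le H)\ge\mathbb E\Big[1-\prod_h(1-\beta(x_h))\Big]\ge\frac{\Gamma(\pi)}2 .
$$

Together, these give

$$
\Gamma(\pi)\le\frac{16\nu}{H}\sum_{j=1}^{2H}\sum_x\frac{\tilde d^{\,\pi}_j(x)}{\nu+N_{j+1}(x)} .
$$

**Averaging over agents.** Let $\Phi_j=\frac1M\sum_{i,x}\log(\nu+N^i_j(x))$. First-order optimality in (3) yields

$$
\frac1M\sum_{i,x}\frac{m\,\tilde d_j^{\,i,\pi}(x)}{\nu+N^i_{j+1}(x)}\le\frac1M\sum_{i,x}\frac{N^i_{j+1}(x)-N^i_j(x)}{\nu+N^i_{j+1}(x)}\le\Phi_{j+1}-\Phi_j .
$$

As $N^i\le n\le T$, the right sides sum to at most $HSA\iota$. The average of $\Gamma^i(\pi)$ is thus at most $16\nu SA\iota/m=\nu\omega/8$.

On good triples, $w^i\le8\beta^i/\nu$ and $\beta^i\le1/H$. The sum of $\beta^i$ over the good triples of a trajectory is therefore at most $1$. This gives $\sum_xd^{i,\pi}(x)w^i(x)\le8\Gamma^i(\pi)/\nu$, and the second bound follows. ∎

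### C.2 Linearization

**Lemma C.2.** *In either evaluation round, every $\pi\in\Pi_k$ satisfies*

$$
|\widehat J(\pi)-J(\pi)-Z(g^\pi)|\le48SH^2\iota\omega .
$$

*Proof.* Fix $i$ and $\pi$, drop them from the notation, and write $x=(h,s,\pi_h(s))$. If $q(x)>0$, then $S\iota/q(x)\le\beta(x)/(8H)$. For $\|f\|_\infty\le H$, (E1) and Cauchy–Schwarz then give

$$
|\xi_xf|\le\tfrac12\sqrt{\beta(x)P_xf^2/H}+\beta(x)/8\le\sqrt{H\beta(x)}.\tag{7}
$$

Let $E_h=\widehat V_h-V_h$, so that $|E_h|\le H$. We have

$$
E_h(s)=P_xE_{h+1}+\phi(x),\qquad \phi(x)=(\hat r-r)(x)+\xi_x\widehat V_{h+1}.
$$

If $q(x)=0$, then $\beta(x)=1$ and $|\phi(x)|\le H$. Otherwise $|\phi(x)|\le\sqrt{H\beta(x)}$. In both cases

$$
E_h(s)^2\le(1+1/H)P_xE_{h+1}^2+2H^2\beta(x),
$$

where for $q(x)=0$ we simply use $E_h^2\le H^2$.

Unroll this inequality from step $h$. Stop at the first step where the sum of $\beta$ accumulated since $h$ exceeds $1$, and bound $E^2$ by $H^2$ there. The expected sum before stopping and the probability of stopping are both at most $\Gamma$. Hence

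$$
\mathbb E\,E_h(s_h)^2\le4eH^2\Gamma\qquad\text{for all }h.\tag{8}
$$

Now set $\psi(x)=\phi(x)-\mathbf 1\{x\text{ good}\}\,\xi_xV_{h+1}$. If $x$ is not good, then $H\beta(x)\ge1$, so $|\psi(x)|\le H\beta(x)$. If $x$ is good, then $\psi(x)=\xi_xE_{h+1}$. By (7) and the AM–GM inequality, in all cases

$$
|\psi(x)|\le H\beta(x)+P_xE_{h+1}^2/(4H^2).
$$

Let $R_h(s)=\mathbb E[\sum_{u\ge h}\psi(x_u)\mid s_h=s]$. Since $|\xi_xV_{h+1}|\le1$ on good triples, $|R_h|\le|E_h|+H\le2H$. Applying the same stopping rule from step $1$, together with (8), gives

$$
|R_1(s_1)|\le H\Gamma+eH\Gamma+2H\Gamma\le6H\Gamma .
$$

The average of $R_1(s_1)$ over the agents is $\widehat J(\pi)-J(\pi)-Z(g^\pi)$. We conclude with (6). ∎

### C.3 Localization

A policy that is nearly optimal for $J$ can be far from optimal for the common MDP at some states. The next lemma shows that it rarely visits such states. Write $\Delta=H\eta$, and let $\overline{\mathbb E}=\frac1M\sum_i\mathbb E^{i,\pi}$, with corresponding probability $\overline{\mathbb P}$.

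**Lemma C.3.** *Suppose $J(\pi)\ge J^\star-\epsilon$, and let $W=V^\star-V^{c,\pi}$. For every step $h$ and integer $l\ge0$,*

$$
\overline{\mathbb E}\,(W_h(s_h)-6l\Delta)_+\le2\epsilon+3\Delta2^{-l}.
$$

*Proof.* For $\lambda\ge0$, let $\tau_\lambda$ be the first step with $W_h(s_h)>\lambda$, or $H+1$ if there is none. Put $p(\lambda)=\overline{\mathbb P}(\tau_\lambda\le H)$.

Define $\pi'\in\Pi$ backward in time. Where $W_h(s)\le\lambda$, it agrees with $\pi$. Elsewhere, it is greedy for $r^c+P^cV^{c,\pi'}_{h+1}$.

The gain $f=V^{c,\pi'}-V^{c,\pi}$ satisfies $f_h(s)\ge P^c_{(h,s,\pi_h(s))}f_{h+1}$. So $f_h(s_h)$ is a $[0,H]$-valued supermartingale under $\pi$ in the common MDP.

Backward induction gives $V^\star-V^{c,\pi'}\le\lambda$. Where $W\le\lambda$ this follows from $f\ge0$, and elsewhere it follows from greediness. Hence $f\ge(W-\lambda)_+$.

Write $\tau=\tau_\lambda$, and let $\tau'$ be any stopping time with $\tau\le\tau'\le H+1$. On $\{\tau\le H\}$, Lemma E.1 and optional stopping give

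$$
(V^{i,\pi'}_\tau-V^{i,\pi}_\tau)(s_\tau)\ge f_\tau(s_\tau)-2\Delta\ge\mathbb E^{i,\pi}[f_{\tau'}(s_{\tau'})\mid\mathcal F_\tau]-3\Delta .
$$

The policies $\pi$ and $\pi'$ agree before $\tau$, and $J(\pi')-J(\pi)\le\epsilon$. Averaging therefore yields

$$
\overline{\mathbb E}\,(W_{\tau'}(s_{\tau'})-\lambda)_+\le\epsilon+3\Delta\,p(\lambda).\tag{9}
$$

Let $a_l=3\Delta\,p(6l\Delta)$. Taking $\lambda=6l\Delta$ and $\tau'=\tau_{\lambda+6\Delta}$ in (9) gives $2a_{l+1}\le\epsilon+a_l$. Thus $a_l\le\epsilon+3\Delta2^{-l}$.

Finally, apply (9) with $\lambda=6l\Delta$ and $\tau'=\max(h,\tau_\lambda)$, which equals $h$ whenever $W_h(s_h)>\lambda$. ∎

### C.4 Uniform estimation

Set $\mathsf a=\iota^{3/2}H\sqrt{D\omega/M}$ and $\mathsf b=SH^2\iota\omega$.

**Lemma C.4.** *In either evaluation round, every $\pi\in\Pi_k$ with $J(\pi)\ge J^\star-\epsilon$ satisfies*

$$
|\widehat J(\pi)-J(\pi)|\lesssim\mathsf a+\mathsf b+\sqrt{\mathsf b\,\epsilon}.
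$$

*Proof.* By Lemma C.2, it suffices to bound $Z(g^\pi)$. From (6),

$$
v(g^\pi)\le H^2\omega/M,\qquad b(g^\pi)\le H\omega.\tag{10}
$$

If $\kappa=1$, encode $g^\pi$ by the $SH$ triples that specify $\pi$. Since $D\ge SH$, (5) proves the claim. From now on, assume $\kappa=H\varepsilon_p<1$, and drop $\pi$ from the notation.

**Decomposition.** For $h\le u$ and $y\in\mathcal X_u$, let $K^i_{h,u}(s,y)$ be the probability that agent $i$ visits $y$ when it starts from state $s$ at step $h$. Define $K^c_{h,u}$ in the same way for the common MDP. Let

$$
G_j(s,x)=(1-\varepsilon_p)^{h-j}K^c_{j,h}(s,x)\,\mathbf 1\{h\ge j\},\qquad \alpha^i_j=K^i_{1,j-1}(s_1,\cdot)P^{\mathrm{ind},i}.
$$

Splitting trajectories at their last individual transition gives $d^i=d^0+p^i$, where

$$
d^0=G_1(s_1,\cdot),\qquad p^i=\varepsilon_p\sum_{j=2}^Hp^i_j,\qquad p^i_j(x)=\sum_s\alpha^i_j(s)G_j(s,x).
$$

Here $p^i(x)\le\kappa$, and $d^0$ is at most the occupancy in the common MDP. By (6), $\sum_xd^0(x)\bar w(x)\le\omega$.

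With $W=V^\star-V^{c,\pi}$ and $Y^i=V^{i,\pi}-V^{c,\pi}$, we have

$$
Z(g^\pi)=\underbrace{Z(d^0V^\star)}_{\mathbf{(I)}}-\underbrace{Z(d^0W)}_{\mathbf{(II)}}+\underbrace{Z(d^0Y^i)}_{\mathbf{(III)}}+\underbrace{Z(p^iV^\star)}_{\mathbf{(IV)}}+\underbrace{Z(p^i(Y^i-W))}_{\mathbf{(V)}} .
$$

For example, $d^0V^\star$ denotes the array $d^0(x)V^\star_{h+1}$. We use one code for each term.

Put $\sigma^2(x)=\operatorname{Var}_{P^c_x}(V^\star_{h+1})+H$. Lemma E.2 gives

$$
\operatorname{Var}_{P^i_x}(V^\star_{h+1})\le\sigma^2(x),\qquad\sum_xG_j(s,x)\sigma^2(x)\le3H^2.\tag{11}
$$

**Term (I): common concentration error.** The one-symbol word $x$ encodes the array that equals $V^\star_{h+1}$ at $x$ for every agent and is zero elsewhere. It has $v\le\bar w(x)\sigma^2(x)/M$ and $b\le H\bar w(x)$. Sum (5) with weights $d^0(x)$. Cauchy–Schwarz and (11) give

$$
|\mathbf{(I)}|\lesssim H\sqrt{\iota\omega/M}+\mathsf b .
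$$

**Term (II): common correction error.** Round each entry of $W_{h+1}$ randomly to a neighboring grid point, preserving its mean. The word lists $x$ and these $S$ entries. It encodes the rounded function placed at $x$ for every agent. By Lemma E.2,

$$
\mathbb Ev\le\frac{\bar w(x)}M\Big(\operatorname{Var}_{P^c_x}(W_{h+1})+\varepsilon_pH^2+(SH)^{-2}\Big),\qquad b\le H\bar w(x).
$$

By the same lemma, the bracket has $d^0$-weighted sum at most $2HW_1(s_1)+\kappa H^2+1/S$. Lemma E.1 gives $W_1(s_1)\le\epsilon+2\kappa H$. Summing as before,

$$
|\mathbf{(II)}|\lesssim\sqrt{\iota(SH\epsilon+S\kappa H^2+1)\,\omega/M}+\mathsf b .
$$

**Term (III): heterogeneous values.** Subtracting the Bellman equations gives $Y^i_{h+1}=\sum_{u>h}K^c_{h+1,u}\varrho^i$, where

$$
\varrho^i(y)=(r^i-r^c)(y)+(P^i_y-P^c_y)V^i_{u+1}\qquad(y\in\mathcal X_u).
$$

We have $|\varrho^i|\le\eta$. This remains true if $V^i_{u+1}$ is replaced by any $[0,H]$-valued function.

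Fix $u$ and $x=(h,s,\pi_h(s))$ with $h<u$. Define

$$
B(s',y)=K^c_{h+1,u}(s',y)-K^c_{h,u}(s,y),\qquad t_x(s')=\|B(s',\cdot)\|_1\le2 .
$$

Since $Z$ ignores constants, we may replace $K^c_{h+1,u}\varrho^i$ at $x$ by $B\varrho^i$. We write this function as an expectation, using two independent draws.

1. Let $\bar t(s')$ be $t_x(s')$ rounded up to the grid. For each $s'$, select $y(s')=y$ with probability $|B(s',y)|/\bar t(s')$, and set $a(s')=\bar t(s')\operatorname{sign}B(s',y)$. With the remaining probability, or if $\bar t(s')=0$, set $a(s')=0$ and take any $y(s')\in\mathcal X_u$.
2. Draw $h'$ uniformly from $\{u+1,\dots,H\}$. Then draw the matrices $\widetilde K^i$ that Lemma E.3 provides for $K^i_{u+1,h'}$. The function $(H-u)\widetilde K^ir^i$ is $[0,H]$-valued and has mean $V^i_{u+1}$. Substitute it for $V^i_{u+1}$ in $\varrho^i$ to obtain $\tilde\varrho^i$. If $u=H$, skip this draw and set $\tilde\varrho^i=\varrho^i$.

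The word lists $x$, the pairs $(a(s'),y(s'))$, and the word from Lemma E.3. Its mean length is at most $5S$, and its length is at most $4SH$. It encodes the array $g^i_x(s')=a(s')\tilde\varrho^i(y(s'))$, supported at $x$. This array has mean $B\varrho^i$, and

$$
v\le\frac{\bar w(x)\eta^2}{M}\big(P^c_x\bar t^{\,2}+4\varepsilon_p\big)\le\frac{\bar w(x)\eta^2}{M}\Big(2P^c_xt_x^2+\frac6H\Big),\qquad b\le4\bar w(x).
$$

The law $K^c_{h,u}(s,\cdot)$ is the $P^c_x$-mixture of the laws $K^c_{h+1,u}(s',\cdot)$. With $\operatorname{Ent}$ denoting Shannon entropy, Pinsker's inequality gives

$$
\tfrac12P^c_xt_x^2\le\operatorname{Ent}K^c_{h,u}(s,\cdot)-\sum_{s'}P^c_x(s')\operatorname{Ent}K^c_{h+1,u}(s',\cdot).
$$

The right side telescopes in expectation along a trajectory of the common MDP. Hence $\sum_xd^0(x)P^c_xt_x^2\le2\log(SA)$, where the sum runs over steps $h<u$.

For fixed $u$, summing (5) with weights $d^0(x)$ therefore gives $O(\eta\iota\sqrt{S\omega/M}+SH\iota\omega)$. Summing over $u$,

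$$
|\mathbf{(III)}|\lesssim\iota H\sqrt{S\eta^2\omega/M}+\mathsf b .
$$

**Term (IV): heterogeneous occupancies.** Fix $j\ge2$. Lemma E.3 provides random probability vectors $\tilde\alpha^i=\widetilde K^i(s_1,\cdot)P^{\mathrm{ind},i}$ with means $\alpha^i_j$. Independently, for each $s$, select $x(s)=x$ with probability $G_j(s,x)\sigma^2(x)/(3H^2)$, and select the symbol $0$ with the remaining probability. This is possible by (11).

The word lists these $S$ symbols, followed by the word from Lemma E.3. Its mean length is at most $3S$, and its length is at most $2SH$. It encodes

$$
g^i_x=\frac{3H^2}{\sigma^2(x)}\;\tilde\alpha^i\big(\{s:x(s)=x\}\big)\,V^\star_{h+1},
$$

which has mean $p^i_j(x)V^\star_{h+1}$.

Let $\omega_j=\frac1M\sum_{i,x}w^i(x)p^i_j(x)$. Using $\tilde\alpha^i(\cdot)^2\le\tilde\alpha^i(\cdot)$ and (11), we get $\mathbb Ev\le3H^2\omega_j/M$ and $\mathbb Eb\le H\omega_j$.

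By (6), $\varepsilon_p\sum_j\omega_j\le\omega$. Cauchy–Schwarz then gives $\varepsilon_p\sum_j\sqrt{\omega_j}\le\sqrt{\kappa\omega}$. Summing (5) over $j$ with weights $\varepsilon_p$,

$$
|\mathbf{(IV)}|\lesssim H\sqrt{\iota S\kappa\omega/M}+\mathsf b .
$$

**Term (V): interaction.** Encode this array by the $SH$ triples that specify $\pi$. Since $Y^i-W=V^{i,\pi}-V^\star$, we have $b\le H\omega$.

Let $\lambda=6\lceil\log_2T\rceil\Delta\le6\iota\Delta$. By Lemma E.1, $|Y^i-W|\le\Delta+\lambda+(W-\lambda)_+$. Using $p^i\le\min(\kappa,d^i)$,

$$
\begin{aligned}
v&\le\frac{2\kappa(\Delta+\lambda)^2\omega}M+\frac{2H}{M^2}\sum_h\sum_{i,\,x\in\mathcal X_h}\big[w^i(x)d^i(x)\big]\big[d^i(x)P^i_x(W_{h+1}-\lambda)_+\big]\\
&\le\frac{2\kappa(\Delta+\lambda)^2\omega}M+2H\omega\max_h\overline{\mathbb E}\,(W_h(s_h)-\lambda)_+ .
\end{aligned}
$$

The second line bounds each inner sum of products by the product of the sums. By Lemma C.3, the maximum is at most $2\epsilon+6H/T\le2\epsilon+\omega$. Thus (5) gives

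$$
|\mathbf{(V)}|\lesssim\iota^{3/2}H\sqrt{SH\kappa\eta^2\omega/M}+\sqrt{\mathsf b\,\epsilon}+\mathsf b .
$$

Adding the five bounds proves the lemma. ∎

### C.5 Proof of Theorem 4.1

We now attach the phase index $k$ to $n$, $\mathsf a$ and $\mathsf b$.

**The optimal policy survives.** Suppose $\pi^\star\in\Pi_k$. By (E4), (10) and Lemma C.2, $|\widehat J_2-J|\le\vartheta$ at both $\pi^\star$ and $\hat\pi$. Hence $\pi^\star\in\Pi_{k+1}$. By induction, $\pi^\star$ is never eliminated.

**The surviving policies improve.** Let $\epsilon_k=\max_{\pi\in\Pi_k}(J^\star-J(\pi))$. Let $\mathrm{err}_k$ be the largest error of $\widehat J_1$ or $\widehat J_2$ on $\Pi_k$. Lemma C.4 and the AM–GM inequality give

$$
\mathrm{err}_k\le\epsilon_k/16+O(\mathsf a_k+\mathsf b_k).
$$

We have $J(\hat\pi)\ge J^\star-2\,\mathrm{err}_k$. Every survivor has value at least $J(\hat\pi)-2\vartheta-2\,\mathrm{err}_k$. Since $\vartheta\lesssim\mathsf a_k+\mathsf b_k$ and $n_{k+1}=2n_k$,

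$$
n_{k+1}\epsilon_{k+1}\le\tfrac12n_k\epsilon_k+O\big(n_k(\mathsf a_k+\mathsf b_k)\big).
$$

Here

$$
n_k\mathsf a_k=16\iota^2\sqrt{H^3SADn_k/M},\qquad n_k\mathsf b_k=256\iota^2H^3S^2A,\qquad n_1\epsilon_1\le4H^2.
$$

The regret is at most $3\sum_kn_k\epsilon_k$, where the sum includes the last, possibly incomplete, phase. Summing the recursion over the at most $\iota$ completed phases proves the theorem for a fixed initial state.

**Random initial states.** Under A-3, the model with a prepended step satisfies A-1 and A-2. Its values of $H$, $\iota$ and $D$ change by constant factors. The argument above then bounds $\sum_t(J^\star-J(\pi_t))$.

It remains to replace expected initial values by the realized ones in (1). For the comparator, apply Hoeffding's inequality to the $MT$ independent initial states, with a union bound over the $A^{SH}$ policies. For the policies played, apply the Azuma–Hoeffding inequality. With probability at least $1-\delta/2$, the total correction is $O(\sqrt{H^3ST\iota/M})$, which the leading term absorbs. ∎

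## D LOWER BOUNDS

Symbols introduced in this appendix are local to it.

### D.1 Construction

Let $B=\lfloor H/5\rfloor$, and let $\ell$ be the largest power of two not exceeding $S/8$. We use four families of instances, one for each term of $\underline D$.

| Family | $G$ | $d$ | Label of an agent | $\varepsilon'$ | Term |
|---|---|---|---|---|---|
| 1 | $1$ | $1$ | $z\in[d]$ | $1$ | $1$ |
| 2 | $1$ | $\ell$ | $z\in[d]$ | $\varepsilon_p$ | $S\kappa$ |
| 3 | $1$ | $\ell$ | $(g,\sigma)\in[G]\times\{\pm1\}$ | $1$ | $S\eta^2$ |
| 4 | $\min(\ell,\lfloor B/2\rfloor)$ | $\ell$ | $(g,\sigma)\in[G]\times\{\pm1\}$ | $\varepsilon_p$ | $S\min(S,H)\kappa\eta^2$ |

In Families 1 and 2, every agent has group $g=1$ and sign $\sigma=0$.

There are $K=B\ell A$ *arms*, defined below. An instance is specified by numbers $\theta_{g,j,z}\in[-1,1]$, indexed by $[G]\times[K]\times[d]$, and by a scale $\tau\le\varepsilon_p$.

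Distribute the labels evenly among $M'\ge M/2$ agents. Any remaining agent receives an arbitrary label but uses $\tau=\sigma=0$.

**States.** The states are:

- the initial state $o$;
- the waiting states $w_1,\dots,w_G$;
- the nodes of a complete binary tree with $\ell$ leaves;
- the states $(z,\pm)$ for $z\in[d]$;
- four terminal states, called *pass*, *bet*, *win* and *lose*.

There are at most $5\ell+4\le S$ of them. Terminal states are absorbing except as stated below. All other unspecified transitions lead to *pass*.

**Sorting.** An agent's *home* is $(z,+)$ in Families 1 and 2, and $w_g$ in Families 3 and 4. During steps $1,\dots,B$, an agent at $o$ moves home with probability $\varepsilon'$ and otherwise stays at $o$. An agent at home stays there. It thus reaches home with probability $p=1-(1-\varepsilon')^B$.

At step $B+1$, an agent at $w_g$ stays there, and action $1$ at $(z,+)$ leads to $w_1$.

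**Choice of an arm.** During steps $B+2,\dots,2B+1$, action $1$ at $w_g$ leads to the root of the tree, and the other actions wait. At the last of these steps, every action leads to the root. Inside the tree, action $1$ goes left and the others go right.

An arm consists of an entry time, a leaf and an action at that leaf. Arm $j$ acts as follows.

- In Families 1 and 2, an agent with label $z$ moves to *win* with probability $(1+\tau\theta_{1,j,z})/2$, and to *lose* otherwise.
- In Families 3 and 4, an agent with label $(g,\sigma)$ moves to $(z,\pm)$ with probability $(1\pm\sigma\tau\theta_{g,j,z})/(2d)$. At the next step, action $1$ at $(z,+)$ leads to *bet*.

Since $H\ge C\log S$, every agent is in a terminal state when the last $B$ steps begin.

**Payoff.** All rewards equal $1/2$, with the following exceptions during the last $B$ steps. The state *win* pays $1$, *lose* pays $0$, and *bet* pays $(1+\sigma\varepsilon_r)/2$. In each of these steps, with probability $\varepsilon_p$, an agent at *bet* moves to *win* if $\sigma=1$ and to *lose* if $\sigma=-1$.

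Relative to *pass*, the state *bet* is therefore worth $\sigma u$, where

$$
u=\frac12\sum_{k=0}^{B-1}\big[1-(1-\varepsilon_p)^k(1-\varepsilon_r)\big]\gtrsim H\eta .\tag{12}
$$

Indeed, each bracket is at least $\max\{\varepsilon_r,\frac12\min(1,k\varepsilon_p)\}$.

**Assumptions.** A-2 is immediate. For A-1, define $P^c$ by setting $\tau=0$, suppressing the moves out of *bet*, and suppressing the move home in Families 2 and 4. Then $P^i\ge(1-\varepsilon_p)P^c$ entrywise, which is equivalent to A-1.

**Values.** A policy selects an arm $j_g(\pi)$ for each group. It also selects bits $b_{g,z}(\pi)$, recording whether group $g$ plays action $1$ at $(z,+)$. Averaging over the labels gives

$$
J(\pi)=\frac H2+\frac{v}{Gd}\sum_{g,z}b_{g,z}(\pi)\,\theta_{g,j_g(\pi),z},\qquad v=\frac{M'}{2M}\,p\,a\,\tau,\tag{13}
$$

where $a=B$ in Families 1 and 2, and $a=u$ in Families 3 and 4.

Groups with distinct entry times never occupy the same tree node or state $(z,\pm)$ at the same step. Any choice of arms with distinct entry times, together with any choice of bits, is therefore realized by some $\pi\in\Pi$.

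### D.2 Priors

Set

$$
n_0=\lceil32T/K\rceil,\qquad m=\lceil2n_0pM/(Gd)\rceil,\qquad\tau=1/(16\sqrt m).
$$

Since $p\ge\varepsilon_p$, $M\ge d$, $G\le H$ and $K\le SAH$, the condition on $T$ gives $m\ge C\Lambda\varepsilon_p^{-2}$. For $C$ large enough, we therefore have $\tau\le\varepsilon_p$ and $de^{-m/6}\le1/16$. We also have $T\ge K\ge528$, so $n_0\le T/16$.

**Lemma D.1.** *There are laws $\lambda_0,\lambda_1$ on $[-1,1]$ with the following properties, where $\mu_b=\mathbb E_{\lambda_b}\theta_+$.*

1. *The gap $\gamma=\mu_1-\mu_0$ satisfies $\gamma\gtrsim\Lambda^{-3/2}$. In Family 1, the laws are point masses and $\gamma=1$.*
2. *Draw $\theta\sim\lambda_b$, and then $m$ independent signs with mean $\tau\theta$. The two resulting laws on $\{\pm1\}^m$ are within $1/(16d)$ in total variation.*

*Proof.* In Family 1, take point masses at $0$ and $1$, and set $L=1$.

Otherwise, let $L$ be the smallest even integer with $L\ge1+\log_{16}d$. Consider the average of $L$ uniform signs, conditioned on their product being $+1$ or $-1$. These two laws are symmetric, and their moments of order below $L$ agree. Their means of $\theta_+$ differ by

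$$
\frac{2^{1-L}}L\Big|\sum_k(-1)^k\binom Lk(2k-L)_+\Big|=\frac{2^{2-L}}L\binom{L-2}{L/2-1}\gtrsim L^{-3/2}.
$$

The equality holds because the second difference of $k\mapsto(2k-L)_+$ equals $2$ at $k=L/2-1$ and vanishes elsewhere. Name the laws so that $\gamma>0$.

Relative to the uniform law on $\{\pm1\}^m$, the signs have density

$$
f_b(y)=\sum_{I\subseteq[m]}\tau^{|I|}\,\mathbb E_{\lambda_b}[\theta^{|I|}]\prod_{l\in I}y_l .
$$

Corresponding moments differ by at most $1$. By Parseval's identity,

$$
\|f_1-f_0\|_2^2\le\sum_{k\ge L}(m\tau^2)^k\le2\cdot256^{-L}.
$$

The total variation distance is thus at most $16^{-L}\le1/(16d)$. ∎

### D.3 Proof of Theorem 5.1

Draw special arms $j_1^\star,\dots,j_G^\star$ uniformly among tuples with distinct entry times. Then draw the parameters independently, with $\theta_{g,j,z}\sim\lambda_1$ if $j=j^\star_g$ and $\theta_{g,j,z}\sim\lambda_0$ otherwise.

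**The special arms are rarely played.** The data depend on $\theta$ only through the outputs of the arms. For each of the $M'$ agents, such an output consists of a coordinate $z$ and a sign with mean $\tau\theta_{g,j,z}$. In Families 3 and 4, $z$ is uniform, and the sign is the observed one multiplied by $\sigma$. Generate these signs from one stack for each $(g,j,z)$.

Fix $g$ and condition on the other groups' special arms. Then $j^\star_g$ is uniform over at least $K/2$ admissible arms. Let $\mathbb P_j$ be the law given $j^\star_g=j$. Let $\mathbb P_0$ be the law under which all parameters of group $g$ are drawn from $\lambda_0$.

Let $T_j$ count the episodes with $j_g(\pi_t)=j$. Let $\mathcal E_j$ be the event that $T_j\le n_0$ and that at most $m$ entries are read from each stack $(g,j,z)$. This event is determined by the first $m$ entries of these $d$ stacks and by independent randomness that has the same law under $\mathbb P_0$ and $\mathbb P_j$. Lemma D.1 gives

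$$
|\mathbb P_j(\mathcal E_j)-\mathbb P_0(\mathcal E_j)|\le1/16 .
$$

In an episode with $j_g(\pi_t)=j$, the number of entries read from one such stack is conditionally binomial, with mean at most $pM/(Gd)$. The number $Y$ read during the first $n_0$ such episodes thus satisfies $\mathbb E2^Y\le e^{m/2}$. Hence $\mathbb P_0(Y>m)\le e^{-m/6}$, and

$$
\mathbb P_0(\mathcal E_j^c)\le\mathbb E_0T_j/n_0+1/16 .
$$

The average of $\mathbb E_0T_j$ over admissible arms is at most $2T/K\le n_0/16$. The average of $\mathbb P_j(T_j>n_0)$ is therefore at most $3/16$. Consequently,

$$
\mathbb E\,T_{j^\star_g}\le n_0+3T/16\le T/4.\tag{14}
$$

**Missing them causes regret.** Let $\zeta$ be the largest deviation, over $(g,j)$, of $\frac1d\sum_z(\theta_{g,j,z})_+$ from its mean given the special arms. In Family 1, $\zeta=0$. In the other families, Hoeffding's lemma gives $\mathbb E\zeta\le\sqrt{\log(2GK)/(2d)}$. This is at most $\gamma/8$ if $S\ge C'\Lambda^4$, for a suitable absolute constant $C'$.

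By (13),

$$
J^\star\ge\frac H2+v(\mu_1-\zeta),\qquad J(\pi_t)\le\frac H2+v\Big(\mu_0+\zeta+\frac\gamma G\sum_g\mathbf 1\{j_g(\pi_t)=j_g^\star\}\Big).
$$

Whenever $\mathbb E\zeta\le\gamma/8$, (14) and $m\lesssim TpM/(KGd)$ yield

$$
\mathbb E\,\mathfrak R(T)\ge\frac{v\gamma T}2\gtrsim\gamma\,a\sqrt{\frac{pGdKT}M}\gtrsim\gamma\sqrt{\frac{H^3SAT}M\cdot pGd\,\frac{a^2}{H^2}} .
$$

In Families 2 and 4 we have $p\gtrsim\kappa$. With (12), this shows that $pGd\,a^2/H^2$ is at least a constant times the last column of the table.

If $S\ge C'\Lambda^4$, choose the family with the largest term. Otherwise $\underline D\le10S^2\lesssim\Lambda^8$, and Family 1 suffices. In both cases, some instance in the support of the prior attains the claimed bound. ∎

### D.4 Proof of Proposition 5.1

Keep only $o$ and the terminal states, with the payoff stage above. Give the two agents opposite signs. At step $1$, action $1$ at $o$ leads to *bet*, and the other actions lead to *pass*.

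If $\pi_t$ bets, start the negative agent at $o$. Otherwise, start the positive agent at $o$. In both cases, start the other agent at *pass*.

In each episode, one of the two policies "bet" and "pass" gains $u/2$ over $\pi_t$ in average value, and the other gains $0$. One of them therefore gains at least $Tu/4$ in total. We conclude with (12). ∎

## E TECHNICAL LEMMAS

**Lemma E.1 (Coupling).** *Fix a policy and a starting point. The expectations of any $[0,H]$-valued function of the trajectory under $P^i$ and $P^c$ differ by at most $\kappa H$. Moreover,*

$$
\|V^{i,\pi}-V^{c,\pi}\|_\infty\le H\eta,\qquad|J(\pi)-V_1^{c,\pi}(s_1)|\le\kappa H .
$$

*Proof.* By A-1, the two trajectories can be coupled to agree with probability at least $(1-\varepsilon_p)^H\ge1-\kappa$. This proves the first claim.

Hence $V^{i,\pi}$ is within $\kappa H$ of the value under $(P^c,r^i)$. The latter value is within $H\varepsilon_r$ of $V^{c,\pi}$, and its average over $i$ equals $V^{c,\pi}$. ∎

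**Lemma E.2 (Total variance).** *Let $f=V^\star$ or $f=V^\star-V^{c,\pi}$. Then*

$$
\operatorname{Var}_{P^i_x}(f_{h+1})\le\operatorname{Var}_{P^c_x}(f_{h+1})+\varepsilon_pH^2,\qquad 
\mathbb E^{c,\pi}\Big[\sum_{h\ge j}\operatorname{Var}_{P^c_{x_h}}(f_{h+1})\,\Big|\,s_j=s\Big]\le2Hf_j(s).
$$

*Proof.* The first variance is at most $P^i_x(f_{h+1}-P^c_xf_{h+1})^2$, and A-1 gives the first bound.

For the second, note that $0\le f\le H$ and $f_h(s_h)\ge P^c_{x_h}f_{h+1}$. After shifting the index in the second moments, the sum is at most

$$
\sum_{h\ge j}\mathbb E\big[f_h(s_h)^2-(P^c_{x_h}f_{h+1})^2\big]\le2H\sum_{h\ge j}\mathbb E\big[f_h(s_h)-f_{h+1}(s_{h+1})\big]=2Hf_j(s).\qquad∎
$$

**Lemma E.3 (Short descriptions).** *Suppose $H\varepsilon_p\le1$. There is a map from words to tuples $(\widetilde K^i)_{i\le M}$ of stochastic matrices from $\mathcal S$ to $\mathcal X$, depending only on the environments, with the following property. For every $\pi\in\Pi$ and $h\le h'$, some random word satisfies $\mathbb E\widetilde K^i=K^i_{h,h'}$ for all $i$. Its length is at most $SH$, and its mean length is at most $2S$.*

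*Proof.* Read a word of $(l+1)S$ triples as maps $F_0,\dots,F_l:\mathcal S\to\mathcal X$, viewed as $0$–$1$ matrices. Decode it as

$$
\widetilde K^i=F_0\,P^{\mathrm{ind},i}F_1\cdots P^{\mathrm{ind},i}F_l .
$$

To draw the word, mark each step in $\{h,\dots,h'-1\}$ independently with probability $\varepsilon_p$. Call the marked steps $u_1<\dots<u_l$, and put $u_0=h-1$ and $u_{l+1}=h'$. For every $x$, draw an independent successor from $P^c_x$. Let $F_k(s)$ be the triple reached at step $u_{k+1}$ by starting from $s$ at step $u_k+1$ and following $\pi$ and these successors.

Given the marks, the maps $F_k$ use disjoint steps. They are therefore independent, with means $K^c_{u_k+1,u_{k+1}}$. Averaging over the marks reproduces the expansion of $K^i_{h,h'}$ under A-1. Finally, $l\le H-1$ and $\mathbb El\le H\varepsilon_p\le1$. ∎
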